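# Evaluating a Lost-Sales Dual-Index Policy Takes Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning guarantees for inventory policies often carry constants that are exponential in the lead time. For base-stock policies these constants are an artifact of the analysis. We show that for dual-index policies under lost sales they are real. We give one policy and two demand laws at total variation distance $e^{-L/7}$, where $L$ is the regular lead time. Under one law the policy is asymptotically optimal among all policies. Under the other it is worse than never ordering. Its bias span, its mixing time and the number of uncensored samples needed to evaluate it are therefore exponential in $L$, although zero demand has inverse-polynomial probability. We also show that the average cost need not be Lipschitz in the base-stock levels, even for lead times 1 and 4. These results answer two questions of Zhang, Agrawal, Lobel, Sinclair and Yu (2025) in the negative. Finally, we prove that the cost is always Hölder continuous, which makes their $\tilde O(\sqrt T)$ regret guarantee unconditional.

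## 1 Introduction

To learn an inventory policy from data, one must know how quickly its observed cost approaches its long-run cost. The standard argument waits for $L$ consecutive small demands to empty the pipeline, which takes time exponential in $L$. For lost-sales base-stock policies, Agrawal and Jia (2022) replaced this argument with a bias bound that is linear in $L$ for every demand law. It is natural to expect the same of other simple policies.

**Motivation from dual sourcing.** The dual-index policy (Veeraraghavan and Scheller-Wolf 2008) extends base stock to two suppliers and has only two parameters. Zhang et al. (2025) proved the first $\tilde O(\sqrt T)$ regret bound for this class under lost sales. Their bound has two limitations. It uses a bias span of order $\gamma^{-L_r}$, where $\gamma$ is the probability of zero demand and $L_r$ is the regular lead time. It also assumes that the average cost is Lipschitz, which they prove only for $\gamma$ near one. Their experiments suggest that both limitations can be removed. This leaves three questions.

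- *Is the bias span $O(L_r)$, or at least polynomial in $L_r$ and $1/\gamma$?*
- *Is the average cost Lipschitz for every demand law?*
- *Is $\tilde O(\sqrt T)$ regret attainable without the Lipschitz assumption?*

### 1.1 Contributions

**An exponential lower bound.** The first answer is no. A dual-index system can have two long-lived phases with different costs, and an exponentially rare demand decides which phase prevails (Theorem 1). The resulting sample lower bound applies to every estimator, even with uncensored demand (Corollary 1). It also applies to choosing a good policy from a grid (Corollary 2).

**A cusp in the cost.** The second answer is also no. With a fixed two-point demand law and lead times 1 and 4, changing the base-stock levels by $\varepsilon$ changes the cost by at least order $\varepsilon^\beta$. The exponent $\beta$ can be made arbitrarily small (Theorem 2).

**Unconditional regret.** The third answer is yes, because Hölder continuity always holds and suffices (Theorem 3 and Corollary 3).

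### 1.2 Literature Review

**Learning with lead times.** The lost-sales base-stock guarantees of Huh et al. (2009) and Zhang, Chao and Shi (2020) are exponential in the lead time. Agrawal and Jia (2022) made the dependence linear. Tang, Chen and Shi (2024) learn dual-index policies under backlogging. Qin, Simchi-Levi and Zhu (2026) study the information limits of learning and valuation at zero lead time. To our knowledge, no lower bound exponential in the lead time was known for evaluating a standard inventory policy under i.i.d. demand.

**Instability in stochastic networks.** Bistability is known in loss networks (Gibbens, Hunt and Kelly 1990), and chaos in switched flow systems (Chase, Serrano and Ramadge 1993). Our Lemma 1 is a discrete-time analogue of the product form of Song and Zipkin (2009). The perturbation identity in Corollary 1 goes back to Schweitzer (1968). The exponent in Theorem 2 comes from exponential growth over a geometric lifetime, the mechanism behind the power laws of Kesten (1973).

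**Paper organization.** Section 2 gives the model, Section 3 states the results and Section 4 concludes. Proofs are in the appendices.

## 2 Preliminary

**Model.** Demands $D_t$ are i.i.d. and bounded, with law $F$ and $\gamma=\mathbb P(D_t=0)\in(0,1)$. Unmet demand is lost. The expedited and regular suppliers have lead times $L_e<L_r$ and unit costs $c_e$ and $c_r$. The unit holding cost is $h$ and the lost-sales penalty is $p$. The system starts empty.

A dual-index policy is a pair $\theta=(z_e,z_r)$ with $0\le z_e\le z_r\le U$. In each period it first expedites enough to raise the stock on hand or due within $L_e$ periods to $z_e$. It then places a regular order to raise the total inventory position to $z_r$.

**Dynamics.** Put
$$m=L_e+1,\qquad n=L_r+1,\qquad \ell=L_r-L_e,\qquad \Delta=z_r-z_e .$$
Let $I_t$ be the stock carried into period $t$, $a_t$ the arrivals and $s_t$ the sales. The sales $s_t$ are replaced in the next period by a regular order $r_t$ and an expedited order $e_t$. Just before these orders, the expedited position is $z_r-s_t-\sum_{i=1}^{\ell-1}r_{t-i}$. Hence
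$$
\begin{aligned}
s_t&=\min\{D_t,\,I_t+a_t\}, & I_{t+1}&=I_t+a_t-s_t,\\
r_t&=\min\Big\{s_t,\ \Delta-\sum_{i=1}^{\ell-1}r_{t-i}\Big\}, & e_t&=s_t-r_t,\qquad a_t=e_{t-m}+r_{t-n}.
\end{aligned}\tag{1}
$$
The *pipeline* at time $t$ consists of the $n$ entries $a_t,\dots,a_{t+m-1},r_{t-\ell},\dots,r_{t-1}$. Together with $I_t$ they sum to $z_r$.

**Cost and bias.** After $L_r$ zero demands all stock is on hand, so the stationary law is unique. Writing bars for stationary means, the average cost is
$$g_\theta(F)=h\bar I+p(\mathbb ED-\bar s)+c_r\bar s+(c_e-c_r)\bar e. \tag{2}$$
As in Zhang et al. (2025), $H_\theta(F)$ denotes the span of the bias function over the states reachable from the empty state. They prove $H_\theta(F)\le 2\bar C/((1-\gamma)\gamma^{L_r})$, where $\bar C$ bounds the one-period cost.

## 3 Main Results

### 3.1 Exponential Lower Bound

For large even $L$, let
$$L_r=L,\quad L_e=L-2,\quad \theta_L=(L,L+2),\quad \gamma=L^{-7},\quad \eta=e^{-L/7}.$$
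Under $F_0$, demand is $0$ with probability $\gamma$ and $2$ otherwise. The law $F_\eta$ is obtained from $F_0$ by moving mass $\eta$ from the value $2$ to the value $1$.

**Theorem 1 (Two phases).** *Under the policy $\theta_L$, as $L\to\infty$,*
$$(\bar s,\ \bar e,\ \bar I/\gamma)\longrightarrow\begin{cases}(1,\ 1/3,\ 2)&\text{under }F_0,\\ (1,\ 0,\ 1)&\text{under }F_\eta.\end{cases}$$

*Proof sketch.* Under $F_0$ all quantities stay even. Stock circulates in randomly spaced packs of two, and a third of it is expedited. Once odd quantities appear, the policy starts to level the pipeline toward one unit per period, while zero demands work against this. Between zero demands the system settles into an explicit periodic pattern. We can therefore count the periods at which a zero demand helps or hinders the leveling. The count shows that the level phase outweighs the even phase by a factor of at least $\eta e^{0.15L}$, up to polynomial terms. ∎

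**Corollary 1 (Evaluation).** *Fix $h,p\ge0$ and $c_e>c_r\ge0$. For all large even $L$:*

1. *The bias span satisfies $H_{\theta_L}(F_\eta)\ge\frac14(c_e-c_r)e^{L/7}$.*
2. *The total variation mixing time under $F_\eta$ is at least $\frac12e^{L/7}$.*
3. *Suppose an estimator of $g_{\theta_L}$ has error at most $(c_e-c_r)/7$ with probability at least $2/3$ under both laws. Then it uses at least $\frac13e^{L/7}$ demand samples, even if they are uncensored.*

On this instance the upper bound of Zhang et al. is $e^{O(L\log L)}$, so its exponent is correct up to a logarithm. The next result shows that the difficulty can occur at a policy one would want to use.

**Corollary 2 (Selection).** *Let $(h,p,c_r,c_e)=(1/\gamma,2,0,1)$.*

1. *Under $F_\eta$, the policy $\theta_L$ costs $3+o(1)$, and every nonanticipating policy costs at least $3-o(1)$.*
2. *Under $F_0$, the policy $\theta_L$ costs $13/3+o(1)$, while never ordering costs at most $4$.*
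3. *Let $\Theta$ be the set of even pairs with $z_r\le L+2$. For large $L$, returning a policy within $0.1$ of the best in $\Theta$, with probability at least $2/3$ under both laws, requires at least $\frac13e^{L/7}$ samples.*

A linear bias bound also fails when $\gamma$ and $U$ are held fixed.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and costs with $h+p\ne c_e$. Let $L_e=0$ and $\theta=(2,4)$. For each $L_r$ there is a law $F$ on $\{0,1,3\}$ with mass $\gamma$ at zero such that $H_\theta(F)=\Omega(L_r^2)$.*

**Scope.** The exponential bound uses $\gamma=L^{-7}$. For fixed $\gamma$ we prove only Proposition 1. Corollary 2 uses a large holding cost, and its third part concerns a grid rather than the continuous class. Neither corollary is a regret lower bound for algorithms that keep switching policies.

### 3.2 Regularity of the Average Cost

Let $\lambda\approx1.3247$ be the real root of $\lambda^3=\lambda+1$.

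**Theorem 2 (Cusp).** *Let $L_e=1$, $L_r=4$ and $\theta_0=(1,2)$. Let demand be $0$ with probability $\gamma$ and $2$ otherwise, and assume $3(p-c_e)\ne2(c_e-c_r)$. For every sufficiently small $\gamma>0$ there is $c>0$ such that, for all small $\varepsilon>0$,*
$$|g_{(1+\varepsilon)\theta_0}-g_{\theta_0}|\ge c\,\varepsilon^{\beta},\qquad \beta=\frac{7\log(1/(1-\gamma))}{\log\lambda}<1 .$$

Thus no single Hölder exponent works for all demand laws. An exponent that depends on $\gamma$ always exists.

**Theorem 3 (Hölder continuity).** *Let $K=h+p+c_r+c_e$ and $\beta_0=\gamma^{L_r}/(3L_r)$. There is an absolute constant $C$ such that, for every demand law and all lead times,*
$$|g_\theta-g_{\theta'}|\le CKU\,(\|\theta-\theta'\|_\infty/U)^{\beta_0}.$$
*If $L_e=0$ or $L_r=L_e+1$, then $g_\theta$ is Lipschitz.*

**Corollary 3 (Regret).** *For every demand law with $\gamma\in(0,1)$, the IOPEA algorithm of Zhang et al. (2025), run on a grid of mesh $UT^{-1/\beta_0}$, has regret $O(\sqrt{T\log T})$ against the best dual-index policy. The constant depends on the instance.*

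## 4 Conclusion

Adding a second supplier changes the statistical behavior of a lost-sales system. The dual-index policy can remember its state for exponentially long, and its cost can have cusps. Any guarantee that relies on a uniform bias bound for this class must therefore pay an exponential factor. Two questions remain open: whether the bias span can be exponential for fixed $\gamma$, and whether a small random perturbation of the base-stock levels restores a polynomial bound.

## Appendix A: Proofs for Section 3.1

In A.1–A.5 we have $m=L-1$, $n=L+1$ and $\ell=2$. Each period acts on the pipeline in two steps. First $a_t$ is replaced by $s_t$. Then the pair $(s_t,r_{t-2})$ is replaced by $(a_{t+m},r_t)$, which has the same sum.

### A.1 The Even Phase

**Lemma 1.** *Let demand have law $F_0$, and let $z_e,z_r$ be even with $z_r/(2L)\to\rho\in(0,1)$. Then $\bar s\to2\rho$ and $\bar I/\gamma\to2\rho/(1-\rho)$. If $\Delta\ge4$, then $\bar e=0$. If $\Delta=2$ and $\rho=1/2$, then $\bar e\to1/3$.*

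*Proof.* Count stock in packs of two. Consider the states whose pipeline is a binary word with $r_{t-2}+r_{t-1}\le\Delta/2$, and give each the weight $(\gamma/(1-\gamma))^{I}$.

Suppose $I_t+a_t=y\ge1$. The first step yields $(I_{t+1},s_t)=(y,0)$ with probability $\gamma$ and $(y-1,1)$ otherwise. These two pairs have weights in the same ratio, so the step preserves the weights. The second step swaps its two entries if $r_{t-1}<\Delta/2$ and leaves them unchanged otherwise. It therefore permutes the admissible words of each total. Hence the weights are stationary.

Let $J=z_r/2$. The number of admissible words with total $k$ is $W_k=\sum_b\binom m{k-|b|}$, where $b$ ranges over the admissible values of $(r_{t-2},r_{t-1})$. We have $W_{J-1}/W_J\to\rho/(1-\rho)$, and the ratios $W_{k-1}/W_k$ are bounded for $k\le J$. This gives $\bar I$, and symmetry among the $m$ arrival entries gives $\bar s$.

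If $\Delta\ge4$, the limit on regular orders never binds. If $\Delta=2$ and $\rho=1/2$, then $b$ is asymptotically uniform on $\{00,01,10\}$. In the original units $\bar r\to2/3$, so $\bar e\to1/3$. ∎

This proves the first half of Theorem 1.

### A.2 Dynamics under Constant Demand

Now use $\theta_L$, so that $\Delta=2$ and $z_r=n+1$. Let demands lie in $\{0,1,2\}$, and put $P=L/2$.

If $r_t=s_t$, the second step is a swap. Otherwise $r_t=2-r_{t-1}\ge r_{t-2}$, and the pair is unchanged unless $r_{t-2}<r_t<s_t$. That happens exactly when
$$(r_{t-2},r_{t-1},s_t)=(0,1,2).$$
The pair $(2,0)$ then becomes $(1,1)$, and we call this a *cancellation*. In particular, all pipeline entries of recurrent states lie in $\{0,1,2\}$.

Let $N$ be the number of zero entries in the pipeline. We use three facts.

- **(F1)** $N$ can rise only at a zero demand, and then by at most one. It falls by one at each cancellation, and whenever a positive sale replaces a zero arrival.
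- **(F2)** If $I=0$, the pipeline has $N+1$ twos and $2(P-N)$ ones.
- **(F3)** After $m$ consecutive demands equal to $2$, we have $I=0$, because sales in $m$ periods total at most $z_r<2m$. Sales then equal arrivals for as long as demand stays at $2$.

A *hole* is a period with $s_t=0$. A *gap* is the word of sales between two consecutive holes. If sales equal arrivals and $N\ge4$, then any $m$ consecutive periods contain two holes. Consecutive holes are then less than $m$ apart.

Cut each gap into *pairs*, starting from the left. Its *head* is the longest initial string of complete pairs that begin with $2$, say $2y_1\,2y_2\cdots2y_j$. The remainder is its *tail* $\tau$. If $\tau$ has at least two letters, it begins with $1$. In that case obtain $\tau'$ by deleting its first two letters and appending $11$. Otherwise let $\tau'=\tau$.

**Lemma 2.** *Suppose a hole and its gap form the block of sales $0\,2y_1\cdots2y_j\,\tau$. The arrivals $n$ periods later form the block*
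$$y_12\cdots y_j2\ \ c\ \ \tau'.$$
*Here $c=1$ if $\tau$ begins with $12$, which is exactly when the block contains a cancellation. Otherwise $c=0$.*

*Proof.* At the hole, $r=0$. On each pair of the head, $r=(2,0)$ and $e=(0,y_i)$. On a tail that begins with $1$, we have $r\equiv1$ and $e=s-1$. On a one-letter tail, $r=s$ and $e=0$. Also $e=0$ at the next hole and in the period after it. Now apply $a_{t+n}=r_t+e_{t+2}$. ∎

Suppose that sales equal arrivals. A hole at time $t$ is then either cancelled or has a *successor* at time $t+n+2j$. A hole and its iterated successors form a *line*, and each step along a line is a *generation*. In one generation a gap loses its head, turns $\tau$ into $\tau'$, and appends the head of the next gap with each pair reversed. Cancelling its right hole only appends further letters.

Call a gap *regular* if all its pairs are $11$ or $22$ and its length is even, or if it consists only of twos. Call it *loose* if it has odd length and a $1$ in an odd position. Lemma 2 has two consequences.

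- **(G1)** If one of a gap's pairs is $12$, the line of its left hole ends within $n$ generations. Indeed, this pair lies in the tail and advances in every generation until a cancellation occurs.
- **(G2)** A loose gap stays loose while the lines of both its holes continue, because $\tau'$ has odd length and ends in $1$. For the same reason, it acquires the pair $12$ if it receives a head that begins with $22$.

Call a state *settled* if $I=0$ and one of the following holds: $N\le3$, or under constant demand $2$ all future gaps are regular and no cancellation occurs.

**Lemma 3.** *There is $B=O(L^3)$, with $B\ge n$, such that $B$ consecutive demands equal to $2$ lead to a settled state.*

*Proof.* By (F3) we may assume that sales equal arrivals, and we may assume $N\ge4$ throughout. At most $n$ cancellations occur. For a suitable $B$ there is thus a stretch of $Cn^2$ periods with no cancellation, where $C$ is a large constant. A generation takes fewer than $2n$ periods, so we can follow the first gaps of this stretch for $6n$ generations. Each gap keeps the parity of its length.

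*Step 1: every line has a nonempty head at least once in $2m$ generations.* Any $m$ consecutive sales total at least $z_r-2=m+1$, while $2m$ consecutive regular orders total at most $2m$. So some period $u$ within $2m$ periods after a given hole has $e_u>0$. Since no cancellation occurs, $r_{u-2}+r_{u-1}=2$. Therefore
$$a_{u+n-2}+a_{u+n-1}\ge r_{u-2}+e_u+r_{u-1}\ge3,$$
and $e>0$ at time $u+n-2$ or $u+n-1$. If the head is empty, then $u$ is at least three periods after the hole, and the hole advances by exactly $n$. The distance from the hole to the next expedited order then falls by at least one. This cannot happen $2m$ times in a row.

*Step 2: even gaps become regular.* A nonempty gap of even length loses at least one pair from its front in each generation. The pairs appended to it are $11$, $22$ or $12$, and (G1) excludes $12$. So it is regular from generation $n$ on.

*Step 3: odd gaps become regular.* A hole and its successor are an odd distance $n+2j$ apart. Hence every gap has an even gap fewer than $n$ places to its right. An odd gap that is not loose has tail $2$, so it passes on each head it receives, unchanged, one generation later.

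Move left from an even gap through consecutive odd gaps that are not loose. From generation $2n$ on, they contain only twos and pass on only pairs $22$. If the next gap on the left were loose, it would receive such a pair by Step 1. Then (G2) and (G1) would force a cancellation. So there are no loose gaps, and all gaps are regular from generation $2n$ on.

By Lemma 2, regular gaps produce regular gaps and no cancellation. ∎

### A.3 The Effect of One Zero Demand

Consider a settled state with $N\ge4$ under constant demand $2$. From the first hole on, split the sales into *cells*. A cell is a *marker* followed by $j\ge0$ copies of $22$, and $j$ is its *load*. The markers are $0$ at the start of an even gap, $02$ at the start of an odd gap, and $11$.

**Lemma 4.** *The markers have period $P$, and each period contains $N$ holes and $P-N$ markers $11$. The loads have period $P-1$, and their sum $\Lambda$ over a period satisfies $2\Lambda\le N+1$. The sales have period $T_0=(P-1)n+2\Lambda$. In one such cycle, each of the $P$ markers carries each of the $P-1$ loads exactly once.*

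*Proof.* By Lemma 2, a generation keeps the markers and gives every cell the load of the next cell. Suppose a hole and its successor are $P'$ cells apart. Then the markers have period $P'$, and cell $i+P'$ has the load of cell $i+1$. So the loads have period $P'-1$.

Take a hole at time $t$. Since $r_t=s_t$ and $r_{t+1}=s_{t+1}$, the pipeline at time $t+2$ has entries $s_t,\dots,s_{t+n-1}$. These entries make up exactly $P'$ markers and $P'-1$ loads. By (F2), $P'=N+(P-N)=P$ and $2\Lambda\le N+1$.

The last claim holds because $P$ and $P-1$ are coprime. Summing $n+2j$ over $P-1$ generations gives $T_0$. ∎

**Lemma 5.** *Change one demand in this cycle to zero, and let $N'$ be the value of $N$ after $B$ further periods. At least $(P-1)(P-N)$ of the $T_0$ choices give $N'<N$. At most $\min\{N,P-N\}(P+N)$ give $N'>N$.*

*Proof.* A zero demand at a hole changes nothing. So let it fall at time $x$, between consecutive holes $t$ and $t'$. It creates a hole at $x$. The unsold stock raises the following ones to twos, and any remainder is sold at $t'$. Arrivals up to $t'$ are unaffected, since $t'-t<m$. After $t'$, sales again equal arrivals.

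We may assume $N'\ge4$, since otherwise $N'<N$. By Lemma 3 and (G2), every loose gap then forces the line of one of its holes to end within the $B$ periods. There are three cases.

*(a) No $1$ follows $x$ in the gap.* The unsold stock fills the hole at $t'$, so $N'\le N$. If $x$ is the last $1$ of the gap, the new gap to its left is loose, and $N'<N$.

*(b) A $1$ follows $x$, and $x$ is the second letter of a pair.* The new gap to the left has odd length. It is loose unless the pair lies in the head. So $N'\le N$ unless the pair lies in the head.

*(c) A $1$ follows $x$, and $x$ is the first letter of a pair.* The unsold stock is absorbed by the first pair $11$ at or after $x$. Suppose that another pair $11$ follows in the gap. The new gap to the right then has odd length and begins with an odd number of twos followed by $11$. It is therefore loose, and its head ends with $21$. The new gap to the left has even length, so it receives the pair $12$.

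By (G1), the line of $t$ ends. The loose gap ends the line of $x$ or of $t'$. These three lines are distinct because $t'-t<n$. Hence there are at least two cancellations, and $N'<N$.

Every marker $11$ thus supplies a choice with $N'<N$. This comes from (a) if it is the last in its gap, and from (c) otherwise. There are $(P-1)(P-N)$ such markers in a cycle.

A choice with $N'>N$ must lie in a gap that contains $11$. It must be the second letter of a pair in the head, the first letter of the last $11$, or the first letter of a pair in the load just before that $11$. At most $\min\{N,P-N\}$ gaps in a period of markers contain $11$. By Lemma 4, each contributes at most $\Lambda+(P-1)+\Lambda\le P+N$ such choices per cycle. ∎

### A.4 Proof of Theorem 1

It remains to treat $F_\eta$. Call a demand *exceptional* if it is $0$ or $1$. An *epoch* waits for an exceptional demand and then continues until $B$ consecutive demands equal $2$. The demand strings of the epochs are i.i.d., with mean length $(1+o(1))/\gamma$. The number $Z$ of exceptional demands in an epoch satisfies
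$$\mathbb P(Z>j)\le q^j,\qquad q=(\gamma+\eta)B=O(L^{-4}).$$
The states at the ends of epochs are settled and form a finite Markov chain. Let $\nu$ be its stationary law, and let $\nu_i$ be the probability that $N=i$.

**Transition probabilities.** We have $T_0=(1+o(1))Pn$. Modulo $T_0$, the geometric waiting time is uniform up to a factor $1+o(1)$. It is shorter than $n$ with probability at most $q$. Define
$$f(v)=(1+v)\min\Big\{1,\frac v{1-v}\Big\}.$$
By Lemma 5 and (F1), uniformly over settled states with $4\le N<P$,
$$\mathbb P(N\text{ falls})\ge(1-o(1))\frac{P-N}n,\qquad 
\mathbb P(N\text{ rises})\le(1+o(1))\frac{P-N}n f\Big(\frac NP\Big)+2q. \tag{3}$$
From any state, $N$ rises by more than $j$ with probability at most $q^j$. If $N=P$, a single demand of $1$ in a period with arrival $2$ leaves one unit, which fills the next hole. So $N$ falls from $P$ with probability at least $\eta/4$.

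**Stationary law.** Put $M_i=P$ for $i\le4$, and $M_{i+1}=1.005f(i/P)M_i$ for $i\ge4$. We claim that, for large $L$,
$$(P-i)\nu_i\le M_i\quad(i<P),\qquad \eta\nu_P/4\le M_P. \tag{4}$$
This is trivial for $i\le4$. Suppose it holds up to some $i$ with $4\le i<P$. Since $f(k/P)\ge1/P$ for $k\ge1$, we have $\nu_{i-j}\le P^jM_i$. By (3), the stationary flow from $\{N\le i\}$ to $\{N>i\}$ is at most
$$(1+o(1))\frac{f(i/P)M_i}n+M_i\Big(2q+\sum_{j\ge1}(qP)^j\Big)=(1+o(1))\frac{f(i/P)M_i}n .$$
The equality uses $qP=O(L^{-3})$. The reverse flow is at least $(1-o(1))(P-i-1)\nu_{i+1}/n$ if $i+1<P$, and at least $\eta\nu_P/4$ if $i+1=P$. The two flows are equal, which proves (4).

The function $\log f$ is increasing, and
$$\int_0^1\log f=(2\log2-1)-\log2=\log2-1<-0.306 .$$
The average of $\log f(k/P)$ over an initial range of $k$ is at most its average over $1\le k<P$. The latter converges to this integral. Hence $M_i\le L^4e^{-0.3i}$ for large $L$, and (4) gives
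$$\nu_i\le L^4e^{-0.3i}\quad(i<P),\qquad \nu_P\le4L^4e^{-L/140}.$$
In particular, $\mathbb E_\nu(N+1)^2=O(\log^2L)$.

**Averages.** While an epoch waits, any $m$ consecutive sales include at most $2N+1$ that differ from $1$. The rest of the epoch has mean length $O(B)=o(1/\gamma)$. So the long-run fraction of sales equal to $1$ tends to one. Since $e_t=0$ whenever $s_{t-1}=s_t=1$, we get $\bar s\to1$ and $\bar e\to0$.

Finally, consider the sum of $I_t$ over an epoch.

- If $Z=1$ and a zero demand falls on the first of two consecutive unit arrivals, the sum is exactly $1$.
- The other cases with $Z=1$ have probability $O((N+1)/L)$ and sum $O(N+1)$.
- If $Z\ge2$, the sum is at most $Zmz_r$ by (F3). This case contributes $O(qL^2)$.

The mean sum is therefore $1+o(1)$. Dividing by the mean epoch length gives $\bar I/\gamma\to1$. ∎

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By (2) and Theorem 1, $g_{\theta_L}(F_0)-g_{\theta_L}(F_\eta)\to(c_e-c_r)/3$.

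Let $v$ be the bias under $F_\eta$. Let $C(x,d)$ and $x^d$ be the cost and the next state when demand $d$ occurs in state $x$. Integrate the Poisson equation for $v$ against the stationary law under $F_0$. This gives
$$g_{\theta_L}(F_\eta)-g_{\theta_L}(F_0)=\eta\,\mathbb E\big[C(x,1)-C(x,2)+v(x^1)-v(x^2)\big].$$
All these states are reachable under $F_\eta$. The right side is therefore at most $\eta(\max\{h,p\}+H_{\theta_L}(F_\eta))$ in absolute value, which proves part 1.

Starting from the empty state, all quantities at time $t$ are even with probability at least $1-t\eta$. Under the stationary law for $F_\eta$, this event has probability $o(1)$. This proves part 2.

The laws of $T$ samples differ by at most $T\eta$ in total variation. An estimator as in part 3 distinguishes them with advantage $1/3$, so $T\eta\ge1/3$. ∎

*Proof of Corollary 2.* The costs of $\theta_L$ follow from (2) and Theorem 1. Never ordering costs $p\,\mathbb ED\le4$.

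Consider any nonanticipating policy, and put $y_t=I_t+a_t$. If $D_{t+1}=0$, then $I_{t+2}=y_{t+1}$. If $D_t=0<D_{t+1}$, then $I_{t+2}\ge(y_t+a_{t+1}-2)^+$. The quantity $y_t+a_{t+1}$ is known before $D_t$ and is at least $s_t+s_{t+1}$. Hence
$$\mathbb EI_{t+2}\ge\gamma\,\mathbb Es_{t+1}+\gamma(1-\gamma)(\mathbb Es_t+\mathbb Es_{t+1}-2)^+ .$$
Average over time, passing to a subsequence if necessary. The cost is then at least
$$\bar s+(2\bar s-2)^++2(2-\bar s)-o(1)=3+|\bar s-1|-o(1).$$
This completes parts 1 and 2.

A policy in $\Theta$ that is $0.1$-optimal under $F_\eta$ must have $\bar s\ge0.9-o(1)$. Since $z_r\ge m\bar s$, it has $\rho\ge0.45-o(1)$ in Lemma 1. Its cost under $F_0$ is then at least
$$4-4\rho+\frac{2\rho}{1-\rho}-o(1)\ge3.83-o(1).$$
A policy in $\Theta$ with $z_e=0$ and $\rho\to1/3$ costs only $11/3+o(1)$ under $F_0$. So no policy is $0.1$-optimal under both laws, and the testing bound applies again. ∎

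### A.6 Proof of Proposition 1

First let demand be $0$ or $3$. View $\Delta=2$ as two permits for regular orders, each unavailable for $\ell$ periods after use. Let $O_t=2-\sum_{i=0}^{\ell-1}r_{t-i}$ be the number of permits left idle in period $t$. The stock on hand in period $t$ is $2+O_{t-1}$. A positive demand therefore sells $2+\mathbf 1\{O_{t-1}\ge1\}$ units and uses every available permit. Each permit is thus a renewal process whose cycle is $\ell$ plus a geometric wait. Charging orders to the sales that trigger them, the period cost is
$$h(2+O_{t-1})-(h+p-c_e)s_t-(c_e-c_r)r_t+pD_t .$$

Compare two starting states under the same demands. In the first, both permits have just been used, so they move together forever. In the second, permit A has just been used and permit B was used $\lfloor\ell/2\rfloor$ periods earlier. The renewal processes differ in law only by this shift. Over any horizon, the expected totals of $O$ and of $r$ therefore differ by $O(1)$.

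The second system never sells less than the first. It sells one extra unit whenever B ends a positive wait while A is not idle. Until the two permits are first available together, their waits depend on disjoint demands and can be coupled with independent geometric variables. For a small constant $c>0$, Kolmogorov's inequality keeps both centered sums of waits below $\ell/10$ for $c\ell^2$ cycles, with probability at least $0.9$. On this event the permits are never available together. By the law of large numbers, a constant fraction of B's waits are positive. So the expected total costs over a horizon of order $\ell^3$ differ by $\Omega(\ell^2)$.

Now move a sufficiently small probability from demand $3$ to demand $1$. The finite-horizon difference persists by continuity. Both starting states are now reachable. Once all stock is on hand, a demand of $3$ gives the first state, and two unit demands separated by zeros give the second. Expected total costs from two reachable states differ by at most $2H_\theta(F)$. ∎

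## Appendix B: Proofs for Section 3.2

### B.1 Proof of Theorem 2

By scaling, it suffices to keep $\theta_0$ fixed and lower the positive demand to $2-\varepsilon$. This changes $\varepsilon$ by a bounded factor and the cost by $O(\varepsilon)$.

Write the state as $x=(y,a;b_1,b_2,b_3)$, where $y=I_t+a_t$, $a=a_{t+1}$ and $b=(r_{t-3},r_{t-2},r_{t-1})$. It lies in the polytope $\mathcal P$ of nonnegative vectors with sum $2$ and $b_1+b_2+b_3\le1$. A sale $s$ and a regular order $r$ lead to
$$x'=(y-s+a,\ s-r+b_1;\ b_2,b_3,r).$$
The policy chooses the largest feasible order, $r=\min\{s,1-b_2-b_3\}$.

**Step 1: a nonnegative residual.** Take $\varepsilon=0$. The polytope is the convex hull of its nine integer points, which form a closed set of states. On these points let $V_\gamma$ solve
$$V_\gamma(x)+\bar r_\gamma=\mathbb E[r+V_\gamma(x')],\qquad V_\gamma(1,1;000)=0.$$
At $\gamma=0$ there is a single recurrent class, a cycle of length seven with $\bar r_0=2/7$. The solution is therefore unique and continuous at $\gamma=0$. Substitution verifies the following values of $7V_0$.

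| $(y,a)$ | $b=000$ | $b=100$ | $b=010$ | $b=001$ |
|---|---|---|---|---|
| $(1,1)$ | $0$ | | | |
| $(2,0)$ | $-1$ | | | |
| $(0,2)$ | $-3$ | | | |
| $(1,0)$ | | $-1$ | $-4$ | $-5$ |
| $(0,1)$ | | $-2$ | $-3$ | $-6$ |

Let $\hat V_\gamma(x)$ be the largest mean of $V_\gamma$ over mixtures of integer points with mean $x$. This function is concave and piecewise linear, hence Lipschitz.

We claim that, for small $\gamma$, $r+\hat V_\gamma(x')$ is nondecreasing over feasible $r$. Raising $r$ moves mass in $x'$ from coordinate $a$ to coordinate $b_3$. In a mixture, this can be done by the exchanges
$$(1,1;000)\to(1,0;001),\qquad(0,2;000)\to(0,1;001),$$
$$(2,0;000)+(0,1;b)\to(1,0;001)+(1,0;b).$$
Applied in this order, they remain available until $a=0$ or $b_1+b_2+b_3=1$. By the table, each loses at most $5/7$ per unit moved when $\gamma=0$. For small $\gamma$ the loss is less than $1$, which proves the claim.

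Define the residual, still with $\varepsilon=0$, by
$$R_\gamma(x)=\mathbb E[r+\hat V_\gamma(x')]-\hat V_\gamma(x)-\bar r_\gamma .$$
Take an optimal mixture for $x$, and order the mean of the orders at its integer points. This order is feasible, and the next state is the mean of their next states. The residual for this order is therefore nonnegative. The policy orders at least as much, so $R_\gamma\ge0$ on $\mathcal P$. Moreover, $R_\gamma\to R_0$ uniformly as $\gamma\to0$.

**Step 2: an expanding orbit.** Let $x(u,v,w)=(1-w,1-u-v;u,v,w)$, where $u,v,w\ge0$, $u\le w\le u+v$ and $u+v+w\le1/2$. Put $\sigma=u+v$ and $\omega=v+w$. Seven positive demands give the following path.

| State | $r$ |
|---|---|
| $(1-w,\ 1-\sigma;\ u,\ v,\ w)$ | $1-\omega$ |
| $(1-\sigma,\ \sigma;\ v,\ w,\ 1-\omega)$ | $v$ |
| $(\sigma,\ 1-\sigma;\ w,\ 1-\omega,\ v)$ | $w$ |
| $(1-\sigma,\ \sigma;\ 1-\omega,\ v,\ w)$ | $1-\omega$ |
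| $(\sigma,\ 1-\sigma;\ v,\ w,\ 1-\omega)$ | $v$ |
| $(1-\sigma,\ \sigma;\ w,\ 1-\omega,\ v)$ | $w$ |
| $(\sigma,\ 1-\sigma;\ 1-\omega,\ v,\ w)$ | $\sigma$ |

The next state is $x(v,w,u+v)$, and the orders total $2+u+v$. The map $(u,v,w)\mapsto(v,w,u+v)$ preserves the condition $u\le w\le u+v$. Its matrix is primitive with leading eigenvalue $\lambda$, and it at most doubles $u+v+w$.

The table of $V_0$ gives
$$-u-4v-6w\le7\hat V_0(x(u,v,w))\le-u-3v-5w .$$
For the lower bound, put weights $u,v,w$ on $(1,0;100)$, $(1,0;010)$, $(0,1;001)$, and the rest on $(1,1;000)$. For the upper bound, use $7V_0\le-b_1-3b_2-5b_3$. Telescoping along the seven states now gives
$$7\sum R_0\ge7(u+v)-\big(v+4w+6(u+v)\big)+(u+3v+5w)\ge u+v+w .$$
Hence, for small $\gamma$, we have $\sum R_\gamma\ge1/30$ whenever $u+v+w\ge1/4$.

**Step 3: entering the orbit.** Let the positive demand be $2-\varepsilon$. Four zero demands lead from any state to $(2,0;0,0,0)$. Five positive demands then give, in order,
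$$(\varepsilon,1-\varepsilon;0,0,1),\quad (1-\varepsilon,\varepsilon;0,1,0),\quad (\varepsilon,1-\varepsilon;1,0,0),$$
$$(1-\varepsilon,1;0,0,\varepsilon),\quad (1,0;0,\varepsilon,1-\varepsilon).$$
One zero demand and two positive demands then give
$$(1,0;\varepsilon,1-\varepsilon,0),\quad(0,1;1-\varepsilon,0,\varepsilon),\quad x(0,\varepsilon,0).$$
After $k=\log(1/\varepsilon)/\log\lambda+O(1)$ rounds of Step 2, the sum $u+v+w$ lies in $[1/4,1/2]$. For fixed $\gamma$, this whole demand string, followed by one more round, has probability at least $c\gamma^5(1-\gamma)^{7k}\ge c'\varepsilon^\beta$. Since $R_\gamma\ge0$ everywhere, its stationary mean is at least $c'\varepsilon^\beta/210$.

Lowering the demand changes $\mathbb E[r+\hat V_\gamma(x')]$ by $O(\varepsilon)$ in every state. Stationarity therefore gives
$$\bar r-\bar r_\gamma=\mathbb ER_\gamma+O(\varepsilon)=\Omega(\varepsilon^\beta).$$

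**Step 4: the cost.** In stationarity, $\bar y+\bar s+3\bar r=2$, $\bar s=(1-\gamma)\bar y+O(\varepsilon)$ and $\bar I=\bar y-\bar s$. By (2), the cost is an affine function of $\bar r$ up to $O(\varepsilon)$, with slope
$$\frac{3\,[(1-\gamma)(p-c_e)-\gamma h]}{2-\gamma}-(c_e-c_r).$$
By assumption, this slope is nonzero for small $\gamma$. ∎

### B.2 Proofs of Theorem 3 and Corollary 3

*Proof of Theorem 3.* We truncate the regeneration argument of Zhang et al. (2025). Run both policies on the same demands, and let $\delta=\|\theta-\theta'\|_\infty$. Let $d_t$ be the $\ell_1$ distance between their states, with $I_t$ and $a_t$ combined into one coordinate. After $L_r$ zero demands, $d_t\le\delta$.

By (1), the regular orders differ by at most $d_t+2\delta$, and so $d_{t+1}\le3d_t+4\delta$. A run of $L_r$ zeros lies within the last $kL_r$ periods except with probability $e^{-k\gamma^{L_r}}$. The period costs always differ by $O(KU)$. Hence
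$$|g_\theta-g_{\theta'}|\le O(K)\big(3^{kL_r}\delta+Ue^{-k\gamma^{L_r}}\big).$$
Taking $k=\lfloor\log(U/\delta)/(2L_r\log3)\rfloor$ proves the Hölder bound.

For the last claim, let $X_t$ and $S_t$ be the cumulative regular orders and sales since a run of $L_r$ zeros. From (1),
$$
\begin{aligned}
X_t&=\min\{X_{t-1}+D_t,\ X_{t-\ell}+\Delta,\ X_{t-\ell-1}+z_r\}&&\text{if }L_e=0,\\
S_t&=\min\big\{S_{t-1}+D_t,\ \max\{S_{t-m}+z_e,\ S_{t-m-1}+z_r\}\big\}&&\text{if }\ell=1 .
\end{aligned}
$$
Both recursions are nonexpansive in the supremum norm. The two policies therefore differ by at most $2t\delta$ in the relevant cumulative quantity after $t$ periods. The period cost is a Lipschitz function of these quantities and of $\theta$. The time since the last run of zeros has finite stationary mean, so $g_\theta$ is Lipschitz. ∎

*Proof of Corollary 3.* Let $\Theta_1$ be a finite class of dual-index policies containing $(0,0)$. Theorem 1 of Zhang et al. (2025), in its finite-class form and with their dual-index information order, bounds the regret against $\Theta_1$ by
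$$O\Big((H+\bar C)\sqrt{T\log(|\Theta_1|T)/\alpha}\Big)+O\big(\log(|\Theta_1|T)\big).$$
Here $H=2\bar C/((1-\gamma)\gamma^{L_r})$ and $\alpha=(1-\gamma)\gamma^{L_r}/2$, and the last constant depends on the instance. This form uses no continuity assumption.

For the stated grid, $\log|\Theta_1|=O(\beta_0^{-1}\log T)$. By Theorem 3, the best grid policy loses only $O(KU)$ over $T$ periods against the best dual-index policy. ∎
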